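\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,natbib}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}[section]
\newtheorem{cond}{Condition}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{rmk}{Remark}
\newcommand{\cL}{\mathcal L}
\newcommand{\tL}{\widetilde{\mathcal L}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\RR}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\bt}{\bm\beta}
\newcommand{\bs}{\bm\beta^*}
\newcommand{\bo}{\widehat{\bm\beta}^0}
\newcommand{\bx}{\bm x}
\newcommand{\by}{\bm y}
\newcommand{\bb}{\bm b}
\newcommand{\bg}{\bm g}
\newcommand{\bu}{\bm u}
\newcommand{\bv}{\bm v}
\newcommand{\bw}{\bm w}
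\newcommand{\bX}{\bm X}
\newcommand{\bG}{\bm G}
\newcommand{\bH}{\bm H}
\newcommand{\bV}{\bm V}
\newcommand{\bS}{\bm\Sigma}
\newcommand{\bD}{\bm\Delta}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\soft}{soft}

\begin{document}

\title{A short proof of the oracle properties of two-stage\\ penalized hazards regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fan, Gong and Sun (2021) fit the folded-concave penalized Cox model by a Lasso stage followed by proximal gradient steps. Their main result is that this procedure attains the oracle rate and, when run to convergence, returns the oracle estimator. We give a short, self-contained proof. We minimize the penalized loss under a sparsity constraint. One counting inequality shows that the constraint is slack and that both stages respect it, and the distance to the constrained minimizer then contracts at every step. We also prove a bound on the score at the oracle estimator. Such a bound is necessary for the theorem, and the original argument uses one without proof.
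\end{abstract}

\noindent{\bf Keywords}: Cox model, folded-concave penalty, oracle estimator, proximal gradient method, sparse eigenvalues.

\section{Introduction}

Survival studies often record many more covariates than subjects. A common estimator of the sparse coefficient vector $\bs$ in Cox's model is obtained from the objective
\begin{equation}\label{eq:obj}
\cL(\bt)+\sum_{j=1}^p p_\lambda(|\beta_j|),
\end{equation}
where $\cL$ is the negative log partial likelihood and $p_\lambda$ is a folded-concave penalty such as SCAD or MCP. This objective is not convex, so a useful guarantee must concern the point that an algorithm finds. \citet{FGS}, henceforth FGS, study the two-stage algorithm TLAMM. Their main result is its oracle property, in a weak form (their Theorem 2) and a strong form (their Theorem 3).

Their proof tracks the objective value, an $\ell_1$ cone inequality and the support size along the iterations. It takes ten technical lemmas, and it imports the analysis of the first stage and of the line search from \citet{ILAMM}.

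We construct the limit first. Let $\cK$ consist of the vectors with at most $m$ nonzero entries outside the true support, and let $\bb$ minimize \eqref{eq:obj} over $\cK$. At a sparse point near $\bs$, fewer than $m$ false coordinates can reach the threshold $\lambda$. We use this fact three times.
\begin{enumerate}
\item The constraint is slack at $\bb$, so $\bb$ is stationary for the unconstrained problem.
\item The same construction for a linearly perturbed Lasso puts the first-stage output in $\cK$.
\item Every second-stage trial point lies in $\cK$. Its objective value is therefore at least that of $\bb$, which forces each accepted step to contract towards $\bb$.
\end{enumerate}
This needs two short lemmas, and no cone inequality, restricted eigenvalue or rate for the objective values.

To identify $\bb$ with the oracle estimator $\bo$, one must know that $\|\nabla\cL(\bo)\|_\infty\le\lambda$. FGS use a bound of this kind in proving their Theorem 3, but they establish one only at $\bs$. Appendix \ref{app:oracle} supplies this step. The other appendices together replace the original proof.

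Sections \ref{sec:method} and \ref{sec:lse} recall the algorithm and the curvature condition. Section \ref{sec:theory} states the results, and Section \ref{sec:disc} comments on their scope. All proofs are in the appendix.

\medskip
\noindent{\bf Related Work}: The closest arguments are those of \citet{XZ}, \citet{WLZ}, \citet{ILAMM} and FGS, who keep proximal gradient iterates sparse by counting large coordinates. Lemma \ref{lem:count} is a purely Euclidean version of their count; see also \citet{ZH} for the Lasso. Solving a restricted problem and then checking the remaining optimality conditions is the witness method of \citet{Wain} and \citet{LW}. We restrict the size of the support rather than the support itself, and use the observation that a slack sparsity constraint implies stationarity \citep{BE}. \citet{ZZ} proved for least squares that sparse local solutions are unique and can be reached from the Lasso. The contraction step is the standard proximal gradient inequality \citep{BT}.

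\citet{FXZ} reduce the strong oracle property of local linear approximation to a bound on the oracle score. In Cox's model, \citet{BFJ} obtain such a bound under a condition of irrepresentable type, and \citet{Nish} proves oracle results for a different estimator with fixed sparsity. Our bound combines the decorrelated score \citep{FNL}, the Hessian comparison of \citet{Huang}, and the coupling method of \citet{Marton} and \citet{Dembo}.

\medskip
\noindent{\bf Notation:} Put $S=\supp(\bs)$, $s=|S|\ge1$ and $\bg=\nabla\cL(\bs)$, and assume $p\ge2$. The vectors supported in $J$ form the subspace $\RR^J$, and $\bm e_j$ is the $j$th coordinate vector. The letters $c$ and $C$ denote positive constants depending only on the quantities $M,\rho_*,\rho^*,\gamma$ defined below. The value of $C$ may change, and $a\lesssim b$ means $a\le Cb$.

\section{Methodology}\label{sec:method}

We observe $n$ independent and identically distributed subjects. Subject $i$ has an at-risk process $Y_i$, a counting process $N_i$ with at most one jump, and left-continuous adapted covariates with $\sup_t\|\bX_i(t)\|_\infty\le M$. The intensity of $N_i$ is
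$h_i(t)=Y_i(t)\lambda_0(t)\exp\{\bX_i(t)^\top\bs\}$. Define
\[
\pi_i(t,\bt)=\frac{Y_i(t)e^{\bX_i(t)^\top\bt}}{\sum_lY_l(t)e^{\bX_l(t)^\top\bt}},
\qquad
\cL(\bt)=-\frac1n\sum_i\int\log\pi_i(t,\bt)\dd N_i(t).
\]
Let $\bar\bX$ and $\bV$ be the mean and covariance of the $\bX_i(t)$ under the weights $\pi_i(t,\bt)$, both zero when no subject is at risk. Then
\[
\nabla\cL=-\frac1n\sum_i\int(\bX_i-\bar\bX)\dd N_i,\qquad
\nabla^2\cL=\frac1n\sum_i\int\bV\dd N_i .
\]
Thus $\cL$ is convex, $\|\nabla\cL\|_\infty\le2M$ and $\nabla^2_{jj}\cL\le M^2$. The oracle estimator $\bo$ minimizes $\cL$ over $\RR^S$.

For $F=f+\lambda\|\cdot\|_1$ with $f$ differentiable, write $\partial F(\bx)=\nabla f(\bx)+\lambda\partial\|\bx\|_1$. Call $\bx$ \emph{$\varepsilon$-optimal} if some $\bv\in\partial F(\bx)$ has $\|\bv\|_\infty\le\varepsilon$. The objective \eqref{eq:obj} has this form with $f$ equal to
\[
\tL(\bt)=\cL(\bt)+\sum_j\{p_\lambda(|\beta_j|)-\lambda|\beta_j|\}.
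\]

The first stage of TLAMM returns an $\varepsilon_1$-optimal point $\widetilde\bt^1$ for $f=\cL$. The second stage takes $f=\tL$ and starts at $\bt^{(0)}=\widetilde\bt^1$. Given $\bx=\bt^{(k)}$ and a trial value $\phi>0$, it computes the minimizer $\by$ of
\[
\Psi(\bm z)=f(\bx)+\langle\nabla f(\bx),\bm z-\bx\rangle+\frac\phi2\|\bm z-\bx\|_2^2+\lambda\|\bm z\|_1 .
\]
With $\soft$ denoting coordinatewise soft thresholding at level $\lambda$,
\begin{equation}\label{eq:step}
\phi\by=\soft\{U_\phi(\bx)\},\qquad U_\phi(\bx)=\phi\bx-\nabla f(\bx).
\end{equation}
If $F(\by)\le\Psi(\by)$, then $\bt^{(k+1)}=\by$. Otherwise $\phi$ is multiplied by $\gamma_u>1$ and the trial is repeated. After a value $\phi$ is accepted, the next search starts at $\max(\phi_0,\phi/\gamma_u)$, where $\phi_0>0$ is fixed. We write $\widetilde\bt^2$ for any $\varepsilon_2$-optimal iterate. The exact solution $\widehat\bt^2$, corresponding to $\varepsilon_2=0$, is the limit of the iterates.

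\section{Localized Sparse Eigenvalues}\label{sec:lse}

Fix $r>0$ and $0<\rho_*\le\rho^*$, and let $\cB=\{\bt:\|\bt-\bs\|_1\le r\}$. A segment is \emph{$k$-sparse} if its endpoints differ in at most $k$ coordinates.

\begin{dfn}
Let $\rho_+(k,r)$ be the least $\rho$ such that $\cL-\rho\|\cdot\|_2^2/2$ is concave on every $k$-sparse segment in $\cB$. Let $\kappa_-(k,r)$ be the greatest $\kappa$ such that $\tL-\kappa\|\cdot\|_2^2/2$ is convex on every such segment.
\end{dfn}

These are the localized sparse eigenvalues of FGS, phrased so that they also make sense at the kinks of $p_\lambda'$. The following is their Condition 1.

\begin{cond}\label{c:lse}
For some integer $\tilde s$, the numbers $\rho=\rho_+(2s+2\tilde s,r)$ and $\kappa=\kappa_-(2s+2\tilde s,r)$ satisfy
$\rho_*\le\kappa\le\rho\le\rho^*$ and $\tilde s>C_1(\rho/\kappa)^2s$.
\end{cond}

Fix $\gamma\ge\gamma_u$ such that $\phi_0$ and the first trial value of the second stage are at most $\gamma\rho_*$. For a small starting value, as FGS recommend, we can take $\gamma=\gamma_u$. Any $C_1\ge81\gamma^2$ will do. This is $324$ when $\gamma=2$, whereas the original proof needs $C_1\ge1600$. Set
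\[
m=\lfloor81\gamma^2(\rho/\kappa)^2s\rfloor+1\le\tilde s,\qquad
\cK=\{\bx:\|\bx_{S^c}\|_0\le m\},\qquad
R=\frac{3\lambda\sqrt s}{2\kappa}.
\]

Condition \ref{c:lse} depends on the sample. When a statement has hypotheses of this kind, ``with probability at least $1-\varepsilon$'' means that the event on which the hypotheses hold and the conclusion fails has probability at most $\varepsilon$.

\section{Theoretical Results}\label{sec:theory}

The assumption on the penalty is also that of FGS.

\begin{cond}\label{c:pen}
On $[0,\infty)$ the derivative $p_\lambda'$ is continuous and nonincreasing. It equals $\lambda$ at zero and vanishes beyond $a_1\lambda$, for some constant $a_1>0$.
\end{cond}

In particular $\tL-\cL$ is concave and continuously differentiable, and the penalty is $\lambda$-Lipschitz for the $\ell_1$ norm.

\subsection{Statistical Properties}

The first proposition is deterministic and contains the analysis of both stages.

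\begin{prop}\label{p:det}
Assume Conditions \ref{c:lse} and \ref{c:pen}, and
\begin{equation}\label{eq:det}
\|\bg\|_\infty+\varepsilon_1\le\lambda/2,\qquad r>3\lambda(s+m)/\kappa .
\end{equation}
Then $F=\tL+\lambda\|\cdot\|_1$ has a minimizer $\bb$ over $\cK$. It satisfies $\bm0\in\partial F(\bb)$ and
\begin{equation}\label{eq:err}
\kappa\|\bx-\bb\|_2^2\le\langle\bv,\bx-\bb\rangle\qquad\text{for all }\bx\in\cK\cap\cB,\ \bv\in\partial F(\bx).
\end{equation}
In the second stage every trial value is at most $\gamma\rho$, every iterate lies in $\cK\cap\cB$, and
\begin{equation}\label{eq:rate}
\|\bt^{(k)}-\bb\|_2\le2R\{1-\kappa/(\gamma\rho)\}^{k/2}.
\end{equation}
Hence $\widehat\bt^2=\bb$.
\end{prop}

For the remaining results, let $0<\varepsilon_0<1$ and $q=\log(2p/\varepsilon_0)$, and take
\begin{equation}\label{eq:tune}
\lambda=2K\sqrt{2q/n}\ \text{ with }K\ge2M,\qquad \varepsilon_1\le\lambda/8,\qquad \lambda\le cr/s,
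\end{equation}
where $c$ is a sufficiently small constant.

\begin{rmk}
Display \eqref{eq:tune} makes the standing conventions of FGS explicit. Their Theorem 2 has $K=2M$, and their Theorem 3 leaves $K$ undefined. The requirements $\varepsilon_1\lesssim\lambda$ and $\lambda\lesssim r/s$ are not repeated in those theorems, but are hypotheses of their Propositions 1, 2 and 4, on which the theorems rest. We do not optimize $c$. It does not depend on $n,p,s,K$ or $\varepsilon_0$.
\end{rmk}

The next two propositions bound the score at $\bs$ and at $\bo$.

\begin{prop}\label{p:score}
Under Conditions \ref{c:lse} and \ref{c:pen} and \eqref{eq:tune}, with probability at least $1-\varepsilon_0/2$,
\begin{equation}\label{eq:score}
\|\bg\|_\infty\le\frac{3\lambda}8,\qquad \|\bg_S\|_2\le C\sqrt{\frac{s+\log(1/\varepsilon_0)}n}.
\end{equation}
\end{prop}

\begin{prop}\label{p:oracle}
Under Conditions \ref{c:lse} and \ref{c:pen}, \eqref{eq:tune} and \eqref{eq:score}, with probability greater than $1-\varepsilon_0/2$,
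\[
\|\nabla\cL(\bo)\|_\infty\le5M\sqrt{q/n}<\lambda .
\]
\end{prop}

Theorems 2 and 3 of FGS now follow by substituting $\bs$, $\widetilde\bt^2$ and $\bo$ for $\bx$ in \eqref{eq:err}.

\begin{thm}[Weak Oracle Property]\label{t:weak}
Assume Conditions \ref{c:lse} and \ref{c:pen}, \eqref{eq:tune}, and $\min_{j\in S}|\beta_j^*|\ge a_1\lambda$. With probability at least $1-\varepsilon_0$,
\[
\|\widetilde\bt^2-\bs\|_2\le C\sqrt{\frac{s+\log(1/\varepsilon_0)}n}+C\varepsilon_2\sqrt s .
\]
For fixed $\varepsilon_0$ and $\varepsilon_2\lesssim n^{-1/2}$, the right side is of order $\sqrt{s/n}$.
\end{thm}

\begin{thm}[Strong Oracle Property]\label{t:strong}
Assume Conditions \ref{c:lse} and \ref{c:pen}, \eqref{eq:tune}, $\|\bo-\bs\|_\infty\le\eta_n$ and $\min_{j\in S}|\beta_j^*|\ge a_1\lambda+\eta_n$. Then $\widehat\bt^2=\bo$ with probability greater than $1-\varepsilon_0$.
\end{thm}

\begin{rmk}
The hypothesis $\eta_n\lesssim\lambda$ of FGS is not needed. A bound on the oracle score cannot be avoided: $\widehat\bt^2$ is stationary, so $\widehat\bt^2=\bo$ implies $\|\nabla\cL(\bo)\|_\infty\le\lambda$. When $s+\log(1/\varepsilon_0)$ is a small multiple of $q$, this inequality follows at once from $\|\nabla\cL(\bo)\|_\infty\le\|\bg\|_\infty+(\rho/\kappa)\|\bg_S\|_2$. Proposition \ref{p:oracle} removes that restriction.
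\end{rmk}

\subsection{Computational Theory}

The contraction \eqref{eq:rate} also gives the second-stage iteration count in Theorem 4 of FGS.

\begin{cor}\label{cor:steps}
Under Conditions \ref{c:lse} and \ref{c:pen} and \eqref{eq:tune}, with probability at least $1-\varepsilon_0$, the second stage reaches an $\varepsilon_2$-optimal point within $C\log(2+\lambda\sqrt s/\varepsilon_2)$ iterations.
\end{cor}

\section{Discussion}\label{sec:disc}

Proposition \ref{p:det} holds for any smooth convex loss satisfying Condition \ref{c:lse}. Cox's model enters only through the two score bounds, which need neither an irrepresentable condition nor a lower bound on the probability of remaining at risk. The limit minimizes \eqref{eq:obj} over $\cK$; we neither use nor claim that it does so over $\RR^p$. We have not revisited the sufficient conditions that FGS give for Condition \ref{c:lse}, or their first-stage iteration count, since the oracle theorems depend on neither.

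\appendix

\section{Technical Lemmas}

Assume the hypotheses of Proposition \ref{p:det}. To treat both stages at once, let $f$ be either $\tL$ or $\cL-\langle\bm d,\cdot\rangle$ with $\|\bm d\|_\infty\le\varepsilon_1$, and put $F=f+\lambda\|\cdot\|_1$. In both cases $|\nabla_jf(\bs)|\le\lambda/2$ for $j\notin S$. Hence $\partial F(\bs)$ contains a vector $\bv^*\in\RR^S$. Its entries are at most $3\lambda/2$ in absolute value, so $\|\bv^*\|_2\le\kappa R$.

Let $J\supseteq S$ with $|J|\le s+2m+1$. Since $\tL-\cL$ is concave, Condition \ref{c:lse} says that both $\cL$ and $f$ have curvature between $\kappa$ and $\rho$ on $\cB\cap\RR^J$. For $\bx,\by$ in this set, it follows that
\begin{align}
\kappa\|\bx-\by\|_2^2&\le\langle\bv-\bv',\bx-\by\rangle &&\text{for }\bv\in\partial F(\bx),\ \bv'\in\partial F(\by),\label{eq:mono}\\
\|\{U_\phi(\bx)-U_\phi(\by)\}_J\|_2&\le\gamma\rho\|\bx-\by\|_2&&\text{for }0\le\phi\le\gamma\rho.\label{eq:lip}
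\end{align}
Indeed, for twice differentiable $f$ the Jacobian in \eqref{eq:lip} is symmetric with eigenvalues in $[\phi-\rho,\phi-\kappa]$, and the general case follows by mollification. Finally, $9\gamma\sqrt s\le\sqrt m$ gives $4\gamma R\sqrt{s+m}\le\lambda(s+m)/\kappa<r$. Therefore
\begin{equation}\label{eq:ball}
\bx\in\cK\ \text{ and }\ \|\bx-\bs\|_2\le4\gamma R\quad\Longrightarrow\quad\bx\in\cB .
\end{equation}

\begin{lem}[Counting]\label{lem:count}
If $\bx\in\cK$, $\|\bx-\bs\|_2\le3R$ and $0\le\phi\le\gamma\rho$, then fewer than $m$ indices $j\notin S$ satisfy $|U_\phi(\bx)_j|\ge\lambda$.
\end{lem}

\begin{proof}
Suppose that $I$ is a set of $m$ such indices. On $I$ we have $|U_\phi(\bs)_j|\le\lambda/2$. Thus \eqref{eq:lip} with $J=S\cup\supp(\bx)\cup I$ gives $\lambda\sqrt m/2\le3\gamma\rho R$. This says $m\le81\gamma^2(\rho/\kappa)^2s$, contrary to the definition of $m$.
\end{proof}

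\begin{lem}[Slack Constraint]\label{lem:slack}
Every $\bx\in\cK$ with $F(\bx)\le F(\bs)$ or $\cL(\bx)\le\cL(\bs)$ lies in $\cB$. Moreover, $F$ has a minimizer $\bb$ over $\cK$, with $\|\bb-\bs\|_2\le R$ and $\bm0\in\partial F(\bb)$.
\end{lem}

\begin{proof}
The function $D(\bu)=\cL(\bs+\bu)-\cL(\bs)-\langle\bg,\bu\rangle$ is convex and vanishes at zero. If $\bx=\bs+\bu\in\cK\setminus\cB$ and $t=r/\|\bu\|_1$, then
\[
D(\bu)\ge\frac{D(t\bu)}t\ge\frac{\kappa t}2\|\bu\|_2^2\ge\frac{\kappa r}{2(s+m)}\|\bu\|_1>\frac{3\lambda}2\|\bu\|_1 .
\]
Both $F(\bx)-F(\bs)$ and $\cL(\bx)-\cL(\bs)$ are within $3\lambda\|\bu\|_1/2$ of $D(\bu)$, so both are positive. This proves the first claim. As $\cK$ is closed, a minimizer $\bb$ exists and lies in $\cB$.

Let $J=S\cup\supp(\bb)$. Since $\RR^J\subseteq\cK$, some element of $\partial F(\bb)$ vanishes on $J$. Comparing it with $\bv^*$ in \eqref{eq:mono} gives $\|\bb-\bs\|_2\le R$. It also shows that $|\nabla_jf(\bb)|=\lambda$ whenever $b_j\ne0$, so Lemma \ref{lem:count} with $\phi=0$ gives $\|\bb_{S^c}\|_0<m$. Thus $\cK$ contains every coordinate line through $\bb$. Minimality along these lines gives $\bm0\in\partial F(\bb)$.
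\end{proof}

By the first claim, $\cL$ attains its minimum over $\RR^S$, and does so only in $\cB$, where it is strongly convex. Hence $\bo$ is unique, and
\begin{equation}\label{eq:or}
\bo\in\cK\cap\cB,\qquad\nabla_S\cL(\bo)=\bm0,\qquad\|\bo-\bs\|_2\le\|\bg_S\|_2/\kappa .
\end{equation}

\section{Proof of Proposition \ref{p:det}}

\noindent{\bf First stage.} Put $\bx=\widetilde\bt^1$. Choose $\bm d\in\nabla\cL(\bx)+\lambda\partial\|\bx\|_1$ with $\|\bm d\|_\infty\le\varepsilon_1$, and take $f=\cL-\langle\bm d,\cdot\rangle$. Then $\bx$ is an exact minimizer of the convex function $F$. Let $\bb'$ be the stationary point given by Lemma \ref{lem:slack}. Convexity and $\langle\nabla f(\bb'),\bb'\rangle=-\lambda\|\bb'\|_1$ give
\[
0\ge F(\bx)-F(\bb')\ge\sum_j\{\lambda|x_j|+x_j\nabla_jf(\bb')\}.
\]
Each term is nonnegative because $\|\nabla f(\bb')\|_\infty\le\lambda$. So $x_j\ne0$ forces $|\nabla_jf(\bb')|=\lambda$, and Lemma \ref{lem:count} at $\bb'$ shows that $\bx\in\cK$. Then $\bx\in\cB$ by Lemma \ref{lem:slack}, and \eqref{eq:mono} gives $\|\widetilde\bt^1-\bs\|_2\le R$.

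\medskip
\noindent{\bf Second stage.} Now take $f=\tL$, and let $\bb$ be given by Lemma \ref{lem:slack}. Then \eqref{eq:err} is a case of \eqref{eq:mono}. Suppose that the current iterate satisfies $\bx\in\cK$ and $\|\bx-\bb\|_2\le2R$, and that its search starts at a value at most $\gamma\rho$. This is true of $\bt^{(0)}$. Then $\|\bx-\bs\|_2\le3R$ and $\bx\in\cB$. By \eqref{eq:step} and Lemma \ref{lem:count}, every trial with $\phi\le\gamma\rho$ produces a point $\by\in\cK$.

A trial with $\rho\le\phi\le\gamma\rho$ is accepted. To see this, note that $\phi\bs=\soft\{U_\phi(\bs)+\bv^*\}$ and that $\soft$ is $1$-Lipschitz in each coordinate. So \eqref{eq:lip} with $J=S\cup\supp(\bx)\cup\supp(\by)$ gives
\[
\|\by-\bs\|_2\le(3\gamma\rho R+\kappa R)/\phi\le4\gamma R .
\]
By \eqref{eq:ball}, $\by\in\cB$, and the upper curvature bound gives $F(\by)\le\Psi(\by)$. Thus only values below $\rho$ are inflated, and the search ends at some $\phi\le\gamma\rho$.

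For the accepted point,
\[
F(\bb)\le F(\by)\le\Psi(\by)\le\Psi(\bb)-\frac\phi2\|\by-\bb\|_2^2
\le F(\bb)+\frac{\phi-\kappa}2\|\bx-\bb\|_2^2-\frac\phi2\|\by-\bb\|_2^2 .
\]
The four inequalities use, in turn, $\by\in\cK$, acceptance, strong convexity of $\Psi$, and strong convexity of $f$ between $\bx$ and $\bb$. Hence $\|\by-\bb\|_2^2\le\{1-\kappa/(\gamma\rho)\}\|\bx-\bb\|_2^2$. This continues the induction and proves \eqref{eq:rate}.\qed

\section{Proof of Proposition \ref{p:score}}

Given a failure time $t$ and the history before it, subject $i$ is the one who fails with probability $\pi_i(t,\bs)$ \citep[Chapter II]{Bre}. So for fixed $\bu$, the variable $\exp\{n\cL(\bs)-n\cL(\bs+\bu)\}$ is a product of at most $n$ conditional likelihood ratios, and has mean one.

Fix a unit vector $\bw$ and $x,\sigma>0$, and take $\bu=-\sigma^{-1}\sqrt{2x/n}\,\bw$. Suppose that $\bw^\top\nabla^2\cL\,\bw\le\sigma^2$ between $\bs$ and $\bs+\bu$, and that $\bw^\top\bg>\sigma\sqrt{2x/n}$. By Taylor's formula the exponent above then exceeds $x$. By Markov's inequality this happens with probability at most $e^{-x}$.

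Taking $\bw=\pm\bm e_j$, $\sigma=M$ and $x=9q/4$ gives the first bound, except with probability $2pe^{-9q/4}\le\varepsilon_0/4$.

Next let $\bw$ range over a $1/2$-net of the unit sphere of $\RR^S$ with at most $5^s$ points. Take $\sigma^2=\rho^*$ and $x=s\log5+\log(4/\varepsilon_0)\le3sq$. Then $\|\bu\|_1\le Cs\lambda\le r$ for small $c$, so Condition \ref{c:lse} supplies the curvature bound. Except with probability $\varepsilon_0/4$, we get $\|\bg_S\|_2\le2\max_{\bw}\bw^\top\bg\le2\sqrt{2\rho^*x/n}$.\qed

\medskip
Since $m\lesssim s$, the bounds \eqref{eq:tune} and \eqref{eq:score} imply \eqref{eq:det} for small $c$. Proposition \ref{p:det} and \eqref{eq:or} are therefore available whenever \eqref{eq:score} holds.

\section{Proof of Proposition \ref{p:oracle}}\label{app:oracle}

We linearize the score using a nonrandom matrix $\bS$, and then project out the coordinates in $S$.

\subsection{Two inequalities}

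Put $\Lambda_i(t)=\int_0^th_i$ and $\widetilde N_i=N_i-\Lambda_i$. We use Bernstein's inequality for counting processes \citep[Lemma 2.1]{vdG} in the following form. If the $\xi_i$ are predictable and $|\xi_i|\le\Gamma$, then for $\sigma,x>0$,
\begin{equation}\label{eq:bern}
\PP\Big(\Big|\sum_i\int\xi_i\dd\widetilde N_i\Big|>\sigma\sqrt{2x}+2\Gamma x,\ \ \sum_i\int\xi_i^2h_i\dd t\le\sigma^2\Big)\le2e^{-x}.
\end{equation}
The second inequality is a version of the coupling of \citet{Marton}.

\begin{lem}\label{lem:couple}
Let $\PP=\bigotimes_i\PP_i$ be a product of laws on standard Borel spaces, and let $\cA,\cG$ have positive probability. There is a coupling of $\omega\sim\PP(\cdot\mid\cA)$ and $\omega'\sim\PP(\cdot\mid\cG)$ such that both
$\EE\sum_i\PP(\omega_i\ne\omega_i'\mid\omega)^2$ and $\EE\sum_i\PP(\omega_i\ne\omega_i'\mid\omega')^2$ are at most $-8\log\{\PP(\cA)\PP(\cG)\}$.
\end{lem}

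\begin{proof}
Draw the coordinates in order. Let $\psi$ and $\psi'$ be the $\PP_i$-densities of $\omega_i$ given $\omega_{<i}$ and of $\omega_i'$ given $\omega'_{<i}$, and couple these two laws maximally. Given $(\omega_{\le i},\omega'_{\le i})$, the law of $\omega_{>i}$ depends only on $\omega_{\le i}$. Hence $\PP(\omega_i\ne\omega_i'\mid\omega,\omega'_{<i})=(1-\psi'/\psi)_+(\omega_i)$. Given $(\omega_{<i},\omega'_{<i})$, its second moment is
\[
\int\frac{(\psi-\psi')_+^2}{\psi}\le4\int(\sqrt\psi-\sqrt{\psi'})^2\le8\int(\psi\log\psi+\psi'\log\psi'),
\]
where we used $\int(\sqrt\psi-1)^2\le\int\psi\log\psi$. Remove the conditioning on $\omega'_{<i}$ by Jensen's inequality, and sum over $i$ by the chain rule for relative entropy. The other bound is symmetric.
\end{proof}

\subsection{The score at the oracle estimator}

We may assume that Condition \ref{c:lse} holds for some sample. Comparing $\nabla_j\cL$ at $\bs\pm r\bm e_j$ then gives $2r\rho_*\le4M$. So \eqref{eq:tune} implies that $\delta:=s\sqrt{q/n}$ is at most $c/\rho_*$. Put
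\[
\tau=2\log(n/q)=4\log(s/\delta),\qquad\ell=q+\tau\ge\log n,\qquad\zeta=\sqrt{\tau\ell/n}.
\]
Since $\log s\le\min(s,q)$, we have $1\le\tau\le4\min(s,q)\log(e/\delta)$ and $\ell\le5q\log(e/\delta)$. Consequently
\begin{equation}\label{eq:small}
\sqrt{s\ell/n}\le\sqrt s\,\zeta\le\theta:=\zeta\sqrt{s(s+q)/q}\le7\delta\log(e/\delta).
\end{equation}
By the choice of $c$, both $\delta$ and $\theta$ are as small as we wish.

\medskip
\noindent{\bf Step 1: the matrix $\bS$.} From now on $\bar\bX$ and $\bV$ are evaluated at $\bs$. Let $\bH=\nabla^2\cL(\bs)$ and
\[
\bG=\frac1n\sum_i\int\bV h_i\dd t=\frac1n\sum_i\int(\bX_i-\bar\bX)(\bX_i-\bar\bX)^\top h_i\dd t .
\]
Then $n\bg=-\sum_i\int(\bX_i-\bar\bX)\dd\widetilde N_i$ and $n(\bH-\bG)=\sum_i\int\bV\dd\widetilde N_i$.

The variables $E_i=\Lambda_i(\infty)$ are independent. They satisfy $\EE e^{E_i/2}\le2$, because $e^{\Lambda_i/2}2^{-N_i}$ is a nonnegative local martingale and $N_i\le1$. Hence $\EE e^{(E_i-u)_+/2}\le1+2e^{-u/2}$, and by Markov's inequality
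\[
\PP\Big\{\sum_i(E_i-u)_+>4ne^{-u/2}+10q\Big\}\le e^{-5q}.
\]
Use this with $u=\tau$ and with $u=0$. The latter gives $\sum_iE_i\lesssim n$, so \eqref{eq:bern} applies to each entry of $n(\bH-\bG)$ with $\Gamma=M^2$, $\sigma^2=Cn$ and $x=5q$. Except with probability $(2+2p^2)e^{-5q}\le\varepsilon_0/64$, we obtain
\begin{equation}\label{eq:good}
\sum_i(E_i-\tau)_+\le14q,\qquad\max_{j,k}|H_{jk}-G_{jk}|\le C\sqrt{q/n}.
\end{equation}

Let $\cG$ be the event that Condition \ref{c:lse} and \eqref{eq:good} hold. If $\PP(\cG)\le\varepsilon_0/4$, the proposition is already proved. Otherwise $\PP(\cG)\ge e^{-q}$, and we define $\bS=\EE(\bG\mid\cG)$. For each $J=S\cup\{j\}$ we have $\|(\bH-\bG)_{JJ}\|_2\lesssim\delta$ on $\cG$, and so
\begin{equation}\label{eq:eig}
(\rho_*/2)\bm I\preceq\bG_{JJ}\preceq2\rho^*\bm I,\qquad G_{jj}\le3M^2/2 .
\end{equation}
By averaging, $\bS$ satisfies the same bounds.

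\medskip
\noindent{\bf Step 2: concentration in one direction.} Let $\bw\in\RR^{S\cup\{j\}}$ be a function of the data of two specified subjects. We claim that on $\cG$, except with probability $5pe^{-6\ell}$,
\begin{equation}\label{eq:dir}
|\bw^\top\bg|+\|(\bH-\bG)\bw\|_\infty+\|(\bG-\bS)\bw\|_\infty\lesssim\zeta\|\bw\|_2 .
\end{equation}
Condition on the whole histories of the two subjects, so that $\bw$ is fixed, and normalize $\|\bw\|_2=1$. By independence, the other $\widetilde N_i$ remain martingales.

For the first two terms, the integrands are $\xi_i=\bw^\top(\bX_i-\bar\bX)$ and $\xi_i=(\bV\bw)_k$ for $k\le p$. They are bounded by $C\sqrt s$. Since $(\bV\bw)_k^2\le M^2\bw^\top\bV\bw$, each satisfies $\sum_i\int\xi_i^2h_i\dd t\lesssim n\bw^\top\bG\bw\lesssim n$ on $\cG$. Each specified subject contributes at most $C\sqrt s(1+E_i)\lesssim\sqrt s\,\ell$ to the sum. Apply \eqref{eq:bern} with $x=6\ell$ to the other subjects. Except with probability $2(p+1)e^{-6\ell}$, both terms are at most $C(\sqrt{\ell/n}+\sqrt s\,\ell/n)\lesssim\zeta$.

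For the third term, consider deleting a set $I$ of subjects. Let $\bG'$ and $\bar\bX'$ be computed from the remaining subjects, keeping the factor $1/n$. Since $\sum_ih_i(\bX_i-\bar\bX)=\bm0$ and $\sum_{i\notin I}h_i(\bX_i-\bar\bX')=\bm0$,
\[
n(\bG-\bG')=\sum_{i\in I}\int(\bX_i-\bar\bX')(\bX_i-\bar\bX)^\top h_i\dd t .
\]
Define $\alpha_i=\int_{\{\Lambda_i\le\tau\}}|\bw^\top(\bX_i-\bar\bX)|h_i\dd t$. On $\cG$, the Cauchy--Schwarz inequality gives
\[
\sum_i\alpha_i^2\le\tau n\bw^\top\bG\bw\lesssim\tau n .
\]
The same integrals over $\{\Lambda_i>\tau\}$ add up to at most $C\sqrt s\,q$, by \eqref{eq:good}. Given two samples $\omega,\omega'\in\cG$, delete from each the subjects on which they differ. This yields
\begin{equation}\label{eq:swap}
n\|\{\bG(\omega)-\bG(\omega')\}\bw\|_\infty\le2M\sum_{i:\,\omega_i\ne\omega_i'}\{\alpha_i(\omega)+\alpha_i(\omega')\}+C\sqrt s\,q .
\end{equation}

Fix a coordinate $k$, a sign and $t>0$. Let $\omega^\circ$ denote $\omega$ with the two specified subjects reset to their conditioned values. Let $\cA$ be the set of $\omega$ such that $\omega^\circ\in\cG$ and $\pm[\{\bG(\omega^\circ)-\bS\}\bw]_k>t$. Then $\PP(\cA)$ is the conditional probability that we need to bound.

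Suppose $\PP(\cA)\ge e^{-6\ell}$. Couple $\omega$ and $\omega'$ by Lemma \ref{lem:couple}, so that $\EE\bG(\omega')=\bS$. By Cauchy--Schwarz,
\[
\EE\sum_{i:\,\omega_i\ne\omega_i'}\alpha_i(\omega^\circ)=\EE\sum_i\alpha_i(\omega^\circ)\,\PP(\omega_i\ne\omega_i'\mid\omega)\lesssim\sqrt{\tau n\ell},
\]
and likewise for $\alpha_i(\omega')$. The two reset subjects add at most $C\sqrt{\tau n}$. Taking expectations in \eqref{eq:swap} for $\omega^\circ$ and $\omega'$ therefore gives $nt\lesssim\sqrt{\tau n\ell}+\sqrt s\,q\lesssim n\zeta$. So $\PP(\cA)<e^{-6\ell}$ when $t$ is a large enough multiple of $\zeta$. A union bound over the $2p$ choices of coordinate and sign proves the claim.

\medskip
\noindent{\bf Step 3: linearization.} Let $\bx_{il}\in\RR^S$ be the $S$-part of $\bX_i$ at the failure time of subject $l$. Set it to zero if $l$ does not fail or $i$ is not then at risk. Padding with zeros, define
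\[
\bw_{il}=\bS_{SS}^{-1}\bx_{il}\quad(i,l\le n),\qquad \bw_j=\bm e_j-\bS_{SS}^{-1}\bS_{Sj}\quad(j\notin S).
\]
On $\cG$, all these vectors satisfy \eqref{eq:dir}, except with probability $5p(n^2+p)e^{-6\ell}\le\varepsilon_0/16$. Assume that they do, and that \eqref{eq:score} holds.

Put $\bD=\bo-\bs$ and $\mu=\max_{i,l}|\bx_{il}^\top\bD|$. By \eqref{eq:or}, $\|\bD\|_2\lesssim\sqrt{(s+q)/n}$, so $\mu\le M\sqrt s\|\bD\|_2\lesssim\delta$. Between $\bs$ and $\bo$, the weights $\pi_i$ at the failure times change by factors in $[e^{-2\mu},e^{2\mu}]$. A variance is the minimum over $a$ of the weighted mean square about $a$. Hence $e^{-2\mu}\bH\preceq\nabla^2\cL\preceq e^{2\mu}\bH$ on this segment. Integrating the Hessian along it and using \eqref{eq:dir}, we get, for each of the vectors above,
\begin{equation}\label{eq:lin}
\big|\bw^\top\{\nabla\cL(\bo)-\bg-\bS\bD\}\big|\lesssim(\sqrt s\,\zeta+\mu)\|\bw\|_2\|\bD\|_2 .
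\end{equation}

First take $\bw=\bw_{il}$. Then $\|\bw\|_2\lesssim\sqrt s$, $\bw^\top\nabla\cL(\bo)=0$ and $\bw^\top\bS\bD=\bx_{il}^\top\bD$. So \eqref{eq:dir} and \eqref{eq:lin} give $\mu\lesssim\sqrt s\,\zeta+\delta(\sqrt s\,\zeta+\mu)$. As $\delta$ is small, $\mu\lesssim\sqrt s\,\zeta$.

Now take $\bw=\bw_j$, which is nonrandom. Then $\bw^\top\nabla\cL(\bo)=\nabla_j\cL(\bo)$ and $\bw^\top\bS\bD=0$. Also $\bw^\top\bS\bw\le\Sigma_{jj}\le3M^2/2$, so $\|\bw\|_2\lesssim1$ by \eqref{eq:eig}. Therefore \eqref{eq:lin} gives
\[
|\nabla_j\cL(\bo)|\le|\bw_j^\top\bg|+C\theta\sqrt{q/n}.
\]
By \eqref{eq:dir} and \eqref{eq:small}, $\bw_j^\top\bG\bw_j\le3M^2/2+C\sqrt s\,\zeta\le2M^2$. Apply \eqref{eq:bern} with $\sigma^2=2M^2n$, $\Gamma=C\sqrt s$ and $x=4q$. Except with probability $2pe^{-4q}\le\varepsilon_0/64$, it gives $|\bw_j^\top\bg|\le(4M+C\delta)\sqrt{q/n}$ for all $j\notin S$.

Since $\nabla_S\cL(\bo)=\bm0$, we conclude that $\|\nabla\cL(\bo)\|_\infty\le5M\sqrt{q/n}$ for small $c$. The exceptional probabilities add up to less than $\varepsilon_0/2$.\qed

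\section{Proofs of Theorems \ref{t:weak} and \ref{t:strong} and Corollary \ref{cor:steps}}

Work on the event \eqref{eq:score}, where Proposition \ref{p:det} applies, and let $F=\tL+\lambda\|\cdot\|_1$.

\begin{proof}[Proof of Theorem \ref{t:weak}]
We have $p_\lambda'(|\beta_j^*|)=0$ on $S$ and $\|\bg\|_\infty\le\lambda$, so $(\bg_S,\bm0)\in\partial F(\bs)$. Thus \eqref{eq:err} gives $\|\bs-\bb\|_2\le\|\bg_S\|_2/\kappa$. The vector $\widetilde\bt^2-\bb$ has at most $s+2m$ nonzero entries, so \eqref{eq:err} also gives $\|\widetilde\bt^2-\bb\|_2\le\varepsilon_2\sqrt{s+2m}/\kappa$. Add the two bounds and use \eqref{eq:score}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:strong}]
For $j\in S$ we have $\nabla_j\cL(\bo)=0$ and $|\widehat\beta_j^0|\ge a_1\lambda$, so that $p_\lambda'(|\widehat\beta_j^0|)=0$. For $j\notin S$, Proposition \ref{p:oracle} gives $|\nabla_j\cL(\bo)|\le\lambda$. Hence $\bm0\in\partial F(\bo)$, and \eqref{eq:or} and \eqref{eq:err} give $\bo=\bb=\widehat\bt^2$. The exceptional probabilities in Propositions \ref{p:score} and \ref{p:oracle} sum to less than $\varepsilon_0$.
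\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:steps}]
Optimality of $\bt^{(k+1)}$ for $\Psi$ means that $U_\phi(\bt^{(k)})-U_\phi(\bt^{(k+1)})\in\partial F(\bt^{(k+1)})$. Apply \eqref{eq:lip} with $J$ consisting of $S$, the two supports and any one further index. By \eqref{eq:rate}, every entry of this vector is at most $4\gamma\rho R\{1-\kappa/(\gamma\rho)\}^{k/2}$ in absolute value. This is at most $\varepsilon_2$ once $k\ge C\log(2+\lambda\sqrt s/\varepsilon_2)$.
\end{proof}

\end{document}
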